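\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\OOt}{\widetilde{O}}
\newcommand{\opt}{\textnormal{OPT}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\mA}{\bs{A}}\newcommand{\mE}{\bs{E}}\newcommand{\mH}{\bs{H}}
\newcommand{\mI}{\bs{I}}\newcommand{\mK}{\bs{K}}\newcommand{\mM}{\bs{M}}
\newcommand{\mX}{\bs{X}}\newcommand{\mY}{\bs{Y}}
\newcommand{\va}{\bs{a}}\newcommand{\vb}{\bs{b}}\newcommand{\vc}{\bs{c}}
\newcommand{\vg}{\bs{g}}\newcommand{\vh}{\bs{h}}\newcommand{\vq}{\bs{q}}
\newcommand{\vu}{\bs{u}}\newcommand{\vv}{\bs{v}}\newcommand{\vw}{\bs{w}}
\newcommand{\vx}{\bs{x}}\newcommand{\vy}{\bs{y}}\newcommand{\vz}{\bs{z}}
\newcommand{\ones}{\bs{1}}
\newcommand{\Tsolve}{\mathcal{T}_{\textnormal{solve}}}
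\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{remark*}{Remark}

\title{Optimal Transport and Bipartite Matching in Near-Optimal Quantum Time via Adaptive Sparsification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a quantum algorithm that computes an exact maximum weight bipartite matching on $V$ vertices in time $\OOt(V^{3/2})$, however dense the graph is. This is optimal up to polylogarithmic factors in the adjacency matrix model. To our knowledge, no earlier quantum algorithm ran in time polynomially below the classical $V^2$, even without weights. The bound $\OOt(V^{3/2})$ was known only for the number of queries. We obtain the same running time for high-precision optimal transport, for minimum cost flow with vertex capacities, and for shortest paths with negative lengths.

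These results follow from a new form of adaptive sparsification for linear programs with $n\gg d$ constraints. Instead of solving each sampled program from scratch, we take one primal-dual step per sample. The method keeps $\OOt(d)$ constraints and solves $\OOt(\sqrt d)$ linear systems in them. Its potential function also pays for every change in the sampling distribution. As a result, all of its Grover searches together cost as much as finding $\OOt(d)$ constraints once.
\end{abstract}

\section{Introduction}

Bipartite matching and its weighted forms, assignment and optimal transport, are among the oldest linear programs (LPs). Their duals are tall, with one variable per vertex and one constraint per edge. On a graph with $V$ vertices and $m$ edges, they can be solved classically in time $\OOt(m+V^{3/2})$~\cite{BLN20} or $m^{1+o(1)}$~\cite{CKL22}.\footnote{$\OOt(\cdot)$ hides factors that are polylogarithmic in the dimensions, in $1/\epsilon$, and in the largest integer $U$ of the input.} On dense graphs this is the end of the classical story, since $\Omega(V^2)$ entries of the adjacency matrix must be read.

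A quantum algorithm need not read them all. Minimum spanning trees and shortest paths with non-negative lengths take time $\OOt(V^{3/2})$~\cite{DHHM06}, and so does spectral sparsification~\cite{AdW22}. Matching has been harder. The algorithm of Ambainis and \v{S}palek~\cite{AS06} takes time $\OOt(V\sqrt m)$, which is quadratic on dense graphs. The number of queries was later reduced to $O(V^{7/4})$~\cite{LL16} and to $\OOt(V^{3/2})$~\cite{BBE22}, matching the lower bound~\cite{Zha05}, but neither result gives a subquadratic running time. Quantum algorithms for matrix scaling, the usual route to approximate transport, are sublinear only at low precision~\cite{GN22}.

Objois and Vladu~\cite{OV25} proposed adaptive sparsification as a general source of quantum speedups for tall LPs. Their framework unifies Clarkson's algorithm~\cite{Cla95} with Assadi's matching algorithm~\cite{Ass25}. In each round it samples constraints with Grover search, solves the sampled LP classically, and raises the weights of the violated constraints. With $n$ constraints and $d$ variables, an exact solution takes $\OOt(d)$ rounds of $O(d^2)$ constraints each. For matching, where $d=V$, a single round already reads the whole graph. The quantum interior point and cutting plane methods of Apers and Gribling~\cite{AG23} also take time at least $d^3$. This leaves the following question.

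\begin{center}
\emph{Can adaptive sparsification be made cheap enough, in both its quantum and its classical part, to solve matching faster than the graph can be read?}
\end{center}

\subsection{Our Contributions}

We answer the question positively. Given edge weights $\mathrm{wt}_e$ and vertex capacities $\mathrm{cap}_v$, a \emph{$b$-matching} assigns non-negative integers to the edges so that the total at each vertex $v$ is at most $\mathrm{cap}_v$. The graph is given by quantum access to a list of $m\ge V$ entries, each of which is a weighted edge or a blank. The adjacency matrix is the case $m=V^2$.

\begin{theorem}\label{thm:matching}
For a bipartite graph with integer weights and capacities in $[0,U]$, a quantum algorithm finds a maximum weight $b$-matching with probability at least $2/3$. It makes $\OOt(\sqrt{mV})$ queries and runs in time $\OOt(\sqrt{mV}+V^{3/2})$.
\end{theorem}

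\begin{corollary}\label{cor:graphs}
The same bounds hold for the following problems.
\begin{enumerate}
\item Maximum bipartite matching, and the transportation problem with integer data.
\item Optimal transport between two distributions on $V$ points, with costs in $[0,1]$, to additive error $\epsilon$. Here $m=V^2$ and the time is $V^{3/2}\operatorname{polylog}(V/\epsilon)$.
\item Minimum cost flow in a directed graph with integer costs, demands and vertex capacities, and no edge capacities.
\item Negative cycle detection, and single-source shortest paths with integer lengths of either sign.
\end{enumerate}
\end{corollary}

In the adjacency matrix model, $\Omega(V^{3/2})$ queries are needed for matching~\cite{Zha05} and for shortest paths~\cite{DHHM06}. So these running times are optimal up to polylogarithmic factors. Table~\ref{tab:matching} compares them with earlier work.

\begin{table}[ht]
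\centering
\begin{tabular}{c c c c c}
\hline
\textbf{Paper} & \textbf{Query model} & \textbf{Weights} & \textbf{Total runtime} & \textbf{Queries}\\ \hline
\cite{BLN20} & classical & yes & $\OOt(V^2)$ & $\Theta(V^2)$\\
\cite{AS06} & quantum & no & $\OOt(V^2)$ & $O(V^2)$\\
\cite{LL16} & quantum & no & not subquadratic & $O(V^{7/4})$\\
\cite{BBE22} & quantum & yes & not subquadratic & $\OOt(V^{3/2})$\\
Theorem~\ref{thm:matching} & quantum & yes & $\OOt(V^{3/2})$ & $\OOt(V^{3/2})$\\ \hline
\end{tabular}
\caption{Exact bipartite matching in the adjacency matrix model.}
\label{tab:matching}
\end{table}

\paragraph{Linear programs.} Theorem~\ref{thm:matching} is an instance of a general solver. We call an LP \emph{centered} if it has the form
\begin{equation}\label{eq:lp}
\max\ \ip{\vc}{\vx}\qquad\text{subject to }\mA\vx\le\ones,
\end{equation}
where $\mA\in\rr^{n\times d}$ has rows $\va_i$ with $\|\va_i\|\le2$, the first $2d$ rows are the vectors $\pm\bs{e}_j$, and $\|\vc\|\le1$. Let $r$ be the row-sparsity of $\mA$. Let $\Tsolve\ge dr$ bound the time to solve a linear system in a positive definite matrix $\sum_{i\in S}\theta_i\va_i\va_i^\top$, with $\theta_i\ge0$ and $|S|=\OOt(d)$. Solving means reaching relative error $\epsilon'$ in the norm of that matrix, in time $\Tsolve\cdot\operatorname{polylog}(1/\epsilon')$.

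\begin{theorem}\label{thm:lp}
Given a centered LP and $\epsilon>0$, a quantum algorithm outputs, with probability at least $2/3$, a feasible $\vx$ and a dual solution $\vy\ge0$ with $\OOt(d)$ nonzero entries such that
\[
\mA^\top\vy=\vc\qquad\text{and}\qquad \ip{\ones}{\vy}\le\ip{\vc}{\vx}+\epsilon.
\]
It runs in time $\OOt(r\sqrt{nd}+\sqrt d\cdot\Tsolve)$ and makes $\OOt(\sqrt{nd})$ row-queries.
\end{theorem}

The first term is the cost of finding $d$ constraints once. The second is the cost of a short-step interior point method that knows the relevant constraints in advance. For matching, the systems are symmetric diagonally dominant, so $\Tsolve=\OOt(V)$. In general $\Tsolve=\OOt(d^\omega)$, where $\omega$ is the matrix multiplication exponent.

\begin{corollary}\label{cor:lp}
Consider a feasible LP $\max\{\ip{\vc}{\vx}:\mA\vx\le\vb,\ \vx\in[-1,1]^d\}$ with $n\ge d$ and $\|\va_i\|,|b_i|,\|\vc\|\le1$. In quantum time $\OOt(r\sqrt{nd}+d^{\omega+1/2})$ one can find $\vx\in[-1,1]^d$ with $\mA\vx\le\vb+\epsilon\ones$ and $\ip{\vc}{\vx}\ge\opt-\epsilon$.
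\end{corollary}

This improves both terms of the $\OOt(r\sqrt n\,d+d^3)$ time of the quantum cutting plane method~\cite{AG23}. The query count in Theorem~\ref{thm:lp} is the one conjectured in~\cite{AG23}, although our subject is the running time.

\begin{remark*}
Our bounds are polylogarithmic in $1/\epsilon$, so they do not subsume the exact solver of~\cite{OV25}, whose query count is independent of the bit complexity. For $m\le V^{3/2}$, classical matching algorithms are essentially as fast as ours or faster. We do not treat non-bipartite matching or edge capacities.
\end{remark*}

\subsection{Overview of Approach}

We keep a strictly feasible point $\vx$ and a sparse dual solution $\vy$. As in any primal-dual interior point method, the pair defines an ellipsoid around $\vx$. The \emph{exposure} $\lambda_i$ of constraint $i$ is the squared ratio between the ellipsoid's radius in direction $\va_i$ and the slack of the constraint. If every exposure is at most $1$, then steps inside the ellipsoid are safe, even for constraints that we have never read. Each iteration has three parts.
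\begin{enumerate}
\item \emph{Sparsify:} sample constraints at a rate that grows like $\lambda_i^p$, for a logarithmic $p$.
\item \emph{Refine:} add a little dual weight to each sampled constraint.
\item \emph{Step:} solve one linear system, which restores dual feasibility and advances along the objective.
\end{enumerate}

\paragraph{Adding weight is self-correcting.} New weight makes the ellipsoid thinner, but it also moves $\vx$. The move loosens other constraints, which widens the ellipsoid again. One may fear a cascade in which each repair calls for the next. We show that the favorable effects win whenever the sampled constraints have nearly the largest exposure, so that the potential $\sum_i\lambda_i^p$ decreases. We never have to remove a constraint or to check that $\vx$ is central. Using weights to control all exposures goes back to the barriers of Vaidya~\cite{Vai96} and of Lee and Sidford~\cite{LS14}, and steering with a soft maximum is standard in robust interior point methods~\cite{LS14,CLS21,BLN20}. Those matching and LP algorithms keep a weight for every constraint, which we cannot afford.

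\paragraph{Noise is harmless.} An iteration may sample about $\sqrt d$ constraints. The resulting noise is far too large in the Euclidean norm for the usual analysis. However, it changes each single exposure very little, and its second-order effect on the potential is dominated by the first-order gain. The same holds for the error in estimating exposures by random projections~\cite{SS11}.

\paragraph{Sampling ahead of time.} Sampling $\sqrt d$ constraints in each of $\sqrt d$ iterations would cost $\sqrt n\,d^{3/4}$ queries, or $V^{7/4}$ for matching. Grover search is cheaper in bulk, so we draw samples in advance for dyadic windows of iterations, and later top them up for the constraints whose rates have risen. Reusing stale sampling information in this way is the idea behind dynamic Gibbs sampling~\cite{BGJ23}. The difficulty is to bound how much the rates rise. We do so by changing the potential. For each window, it charges a constraint extra once its exposure exceeds its value at the start of the window. When the window ends, the charge is canceled and the potential drops by the total risen rate. Since the potential gains only $O(1)$ per iteration, the total risen rate over the whole run is $\OOt(\sqrt d)$. This is the bound that we need.

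\subsection{Organization}

Section~\ref{sec:prelim} fixes the model and the tools that we use. Section~\ref{sec:framework} presents the framework for an arbitrary sampler. Section~\ref{sec:apps} derives the applications from Theorem~\ref{thm:lp}. Section~\ref{sec:quantum} builds the quantum sampler and proves Theorem~\ref{thm:lp}. Appendix~\ref{app:step} analyzes one iteration, and Appendix~\ref{app:inexact} deals with approximate linear system solvers.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Vectors and matrices are in bold. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $\|\vv\|_{\mH}^2=\vv^\top\mH\vv$. For matrices, $\ip{\cdot}{\cdot}$ is the trace inner product. Zero rows of $\mA$ are never sampled and are left out of all sums.

For a centered LP we set $L=\lceil\log_2(n/\epsilon)\rceil$. By decreasing $\epsilon$, we may assume that $L$ exceeds any given constant. An event is \emph{very likely} if it fails with probability at most $2^{-10L}$.

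\subsection{Quantum Complexity Model}

We use the model of~\cite{AdW22,AG23,OV25}. A row-query returns $\va_i$ for an index $i$ in superposition and costs time $O(r)$. Data written by the classical computer can be read in superposition (QRAM), and arithmetic operations have unit cost. We need two quantum subroutines. Their failure probabilities can be made $2^{-10L}$ at polylogarithmic cost.

\begin{lemma}[\cite{AdW22}; see also~\cite{OV25}]\label{lem:grover}
Given query access to $\pi_1,\dots,\pi_n\in[0,1]$, one can sample a set that contains each $i$ independently with probability $\pi_i$, in expected time $\OOt\big(\sqrt{n(1+\sum_i\pi_i)}\big)$, counting each query as one step.
\end{lemma}

\begin{lemma}[\cite{DH96}]\label{lem:max}
The maximum of $n$ numbers can be found with $\OOt(\sqrt n)$ queries and time.
\end{lemma}

\subsection{Classical Tools}

A symmetric diagonally dominant system with $N$ nonzeros can be solved to relative error $\epsilon'$ in time $\OOt(N)\log(1/\epsilon')$~\cite{ST14}. A minimum cost flow problem with $N$ edges and integer data bounded by $U$ can be solved exactly in time $N^{1+o(1)}\operatorname{polylog}U$~\cite{CKL22}. We also use three standard concentration bounds.
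\begin{itemize}
\item[(C1)] A sum of independent centered vectors in a Hilbert space, with norms at most $B$ and total variance $\Sigma$, very likely has norm $O(\sqrt{\Sigma L}+BL)$~\cite{Pin94}.
\item[(C2)] A sum of independent positive semidefinite $d\times d$ matrices with norms at most $B$ and total mean $\mM$ very likely has norm at most $2\|\mM\|+O(BL)$~\cite{Tro12}.
\item[(C3)] A $B$-Lipschitz function of a standard Gaussian vector has variance at most $B^2$, and is very likely within $O(B\sqrt L)$ of its mean~\cite{BLM13}.
\end{itemize}

\section{The Primal-Dual Sparsification Framework}\label{sec:framework}

Throughout this section the LP is centered. We assume for now that linear systems are solved exactly.

\subsection{States and Sketches}

A \emph{state} is a triple $(\vx,\vy,t)$ with slacks $s_i=1-\ip{\va_i}{\vx}>0$, with $\vy\ge0$, and with $\mA^\top\vy=t\vc$. We define
\[
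w_i=y_is_i,\qquad W=\sum_iw_i,\qquad \mH=\sum_i\frac{y_i}{s_i}\va_i\va_i^\top,\qquad
\lambda_i=\frac{\va_i^\top\mH^{-1}\va_i}{s_i^2},\qquad \ell_i=\ln\lambda_i .
\]
Then $\vy/t$ is dual feasible, and the duality gap is $\ip{\ones}{\vy}/t-\ip{\vc}{\vx}=W/t$. Our goal is to reach $W\le\epsilon t$.

The initial state has $\vx=0$ and $t=1$. We put $y_i=8+\max\{\pm c_j,0\}$ on the row $\pm\bs{e}_j$, and $y_i=0$ on all other rows. This gives $\mH\succeq16\mI$, all $\lambda_i\le1/4$, and $W\le17d$.

We use the parameters
\begin{gather*}
p=20L,\qquad P=9pL^3,\qquad \theta=\frac1{4P},\qquad \alpha=\frac{c_0}{P},\qquad\beta=c_1\alpha,\\
\rho=\frac{C_0L}{\beta^2},\qquad Q=\Big\lceil\frac{C_0P^2L}{\beta^2}\Big\rceil,\qquad \ell_*=\ln\frac78 .
\end{gather*}
Here $c_0$ and $c_1$ are small absolute constants and $C_0$ is a large one. The number of iterations is $T=2^J$, the least power of two that is at least $(50L/\beta)^2\sqrt d$. Thus $T=\OOt(\sqrt d)$ and $J\le L$.

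A \emph{sketch} of a state consists of $\vx$ and $Q$ independent vectors $\bs{\zeta}_1,\dots,\bs{\zeta}_Q\sim N(0,\mH^{-1})$. Each is obtained with one linear solve, as $\mH^{-1}\sum_i\sqrt{w_i}\,\gamma_i\va_i/s_i$ with standard Gaussians $\gamma_i$. From a sketch and the row $\va_i$, we compute in time $\OOt(r)$ the estimate
\[
\ln\Big(\frac1Q\sum_{j=1}^Q\frac{\ip{\va_i}{\bs{\zeta}_j}^2}{s_i^2}\Big),
\]
which is distributed as $\ell_i+\ln(\chi^2_Q/Q)$. The sketch is \emph{accurate} if all $n$ estimates are within $\theta$ of the $\ell_i$. This is very likely.

\subsection{The Algorithm}

Iteration $\tau\in\{0,\dots,T-1\}$ begins by storing a sketch, whose estimates we denote by $\hat\ell_i^\tau$. Let
\[
\mu_i^\tau=\exp\big(p(\hat\ell_i^\tau-\ell_*)\big).
\]
For $\tau\ge1$, let $2^{\nu(\tau)}$ be the largest power of two dividing $\tau$, and call $\tau^-=\tau-2^{\nu(\tau)}$ the \emph{parent} of $\tau$. Put $\nu(0)=J$. Constraint $i$ is \emph{rising} at time $\tau\ge1$ if $\mu_i^\tau>e^{3/L}\mu_i^{\tau^-}$. By convention, every constraint is rising at time $0$.

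The \emph{anchors} of iteration $\tau$ are the times $\tau_k=2^k\lfloor\tau/2^k\rfloor$ for $0\le k<J$. Let $\chi$ be the nondecreasing function that equals $0$ on $(-\infty,1]$, equals $1$ on $[2,\infty)$, and satisfies $\chi(1+s)=3s^2-2s^3$ in between. During iteration $\tau$ we use the functions
\begin{equation}\label{eq:f}
f_i(\ell)=\frac1p\,e^{p(\ell-\ell_*)}\Big(1+\sum_{k=0}^{J-1}\chi\big(pL(\ell-\hat\ell_i^{\tau_k})\big)\Big).
\end{equation}
Since $0\le\chi'\le3/2$ and $|\chi''|\le6$, differentiating gives
\begin{equation}\label{eq:fprime}
e^{p(\ell-\ell_*)}\le f_i'(\ell)\le4L^2e^{p(\ell-\ell_*)},\qquad |f_i''(\ell)|\le Pf_i'(\ell)\quad\text{almost everywhere}.
\end{equation}

\begin{definition}\label{def:sampler}
A \emph{sampler} returns in iteration $\tau$ a set $S_\tau\subseteq[n]$. Conditioned on the run so far, each $i$ belongs to $S_\tau$ independently with a probability
\[
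\pi_i\ge\min\{1,8L^2\rho\,\mu_i^\tau\}.
\]
The sampler also returns $\pi_i$ for each $i\in S_\tau$.
\end{definition}

\begin{algorithm}[ht]
\caption{Primal-Dual Sparsification}\label{alg:main}
\begin{algorithmic}[1]
\State Start from the initial state $(\vx,\vy,t)$.
\For{$\tau=0$ to $T-1$}
\State Store a sketch, and get $S_\tau$ from the sampler.
\State Draw a second, independent sketch, with estimates $\tilde\ell_i$.
\State $u_i\gets f_i'(\tilde\ell_i)/\pi_i$ for $i\in S_\tau$, and $u_i\gets0$ otherwise.
\State $\bs{\Delta}\gets\mH^{-1}\big(\sum_iu_i\va_i/s_i-\beta t\vc/\sqrt W\big)$.
\State\label{line:lambda} Compute $\Lambda\in[\Lambda_0,2\Lambda_0]$, where
\Statex \qquad\qquad$\Lambda_0=\max\Big\{\big\|\mH^{-1/2}\big(\sum_iu_i\va_i\va_i^\top/s_i^2\big)\mH^{-1/2}\big\|,\ \max_{i\in[n]}|\ip{\va_i}{\bs{\Delta}}|/s_i\Big\}$.
\State $\eta\gets\min\{1,\alpha/\Lambda\}$, and write $\delta_i=\eta\ip{\va_i}{\bs{\Delta}}/s_i$.
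\State Simultaneously set $\vx\gets\vx-\eta\bs{\Delta}$, \ $y_i\gets(1-\delta_i)y_i+\eta u_i/s_i$, \ $t\gets(1+\eta\beta/\sqrt W)\,t$.
\State \textbf{if} $W\le\epsilon t$ \textbf{then return} $(\vx,\vy/t)$.
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} maps states to states. We have $|\delta_i|\le\alpha$ for all $i$, so the new slacks $s_i(1+\delta_i)$ are positive and the new $\vy$ is non-negative. Moreover, $\mA^\top\vy$ changes by
\[
-\eta\mH\bs{\Delta}+\eta\sum_iu_i\va_i/s_i=\eta\beta t\vc/\sqrt W,
\]
which matches the change in $t$. The support of $\vy$ consists of the first $2d$ rows and of sampled rows. The main result of this section is the following.

\begin{theorem}\label{thm:framework}
For any sampler, with probability at least $1-2^{-L}$, Algorithm~\ref{alg:main} returns within $T$ iterations, and
\begin{equation}\label{eq:rise}
\sum_\tau\ \sum_{i\text{ rising at }\tau}\mu_i^\tau\ \le\ pT .
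\end{equation}
\end{theorem}

\subsection{The Potential Function}

Let $\xi$ be the random variable $\ln(\chi_Q^2/Q)$ clipped to $[-\theta,\theta]$. Define
\[
F_i(\ell)=\mathbb{E}_\xi\,f_i(\ell+\xi),\qquad\Phi=\sum_iF_i(\ell_i).
\]
We average over $\xi$ so that the rates $f_i'(\tilde\ell_i)$ used by the algorithm are, up to the clipping, unbiased estimates of the derivatives $F_i'(\ell_i)$.

The potential changes in two ways: the state moves, and the anchors move. The first lemma, proved in Appendix~\ref{app:step}, treats a move of the state.

\begin{lemma}\label{lem:step}
There are absolute constants $C_1,C_2$ such that the following holds for all small enough $c_0,c_1$. Suppose that all $\lambda_i\le1$ in some iteration, and that its stored sketch is accurate. Let $\Phi'$ and $W'$ be the values after the iteration, with the anchors unchanged. With probability at least $1-2^{-5L}$, there is a number $G\ge0$ such that:
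\begin{enumerate}
\item $\Phi'\le\Phi-\eta G^2/20+C_1\beta^2$;
\item $W'\le W+4\sqrt d\,\eta G+2$;
\item if $\eta<1$, then $\eta G^2\ge\alpha^2/C_2$.
\end{enumerate}
\end{lemma}

The second lemma treats a move of the anchors.

\begin{lemma}\label{lem:anchor}
Let $\tau\ge1$, and suppose that the sketch stored at time $\tau$ is accurate. Replacing the anchors of iteration $\tau-1$ with those of iteration $\tau$ decreases $\Phi$ by an amount
\[
D_\tau\ge\frac1{2p}\sum_{i\text{ rising at }\tau}\mu_i^\tau .
\]
\end{lemma}

\begin{proof}
The anchors with $k\le\nu(\tau)$ move to $\tau$, and the others stay. Accuracy gives $pL\,|\ell_i+\xi-\hat\ell_i^\tau|\le2pL\theta\le1$ for every value of $\xi$. So the new terms in~\eqref{eq:f} contribute nothing to $\Phi$. All the removed terms are non-negative.

One of the removed anchors, the one with $k=\nu(\tau)$, is $\tau^-$. If $i$ is rising, then $pL(\hat\ell_i^\tau-\hat\ell_i^{\tau^-})>3$, and hence $pL(\ell_i+\xi-\hat\ell_i^{\tau^-})\ge2$. For this anchor $\chi$ therefore equals $1$, and the removed term is at least $e^{-2p\theta}\mu_i^\tau/p\ge\mu_i^\tau/(2p)$.
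\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:framework}]
Initially all $\lambda_i\le1/4$. With an accurate sketch, this gives $\Phi\le1\le\beta^2T$ and $\sum_i\mu_i^0\le1$. As long as the stored sketches are accurate and the conclusions of Lemma~\ref{lem:step} hold, summing the two lemmas over the past iterations yields
\begin{equation}\label{eq:budget}
\Phi+\sum_\tau D_\tau+\frac1{20}\sum_\tau\eta_\tau G_\tau^2\ \le\ (C_1+1)\beta^2T\ \le\ \frac T{20}.
\end{equation}
A constraint with $\lambda_i>1$ would give $\Phi\ge(8/7)^p/(2p)>2^L\ge T$. Hence all $\lambda_i$ remain at most $1$, and Lemma~\ref{lem:step} applies again. By induction and a union bound, \eqref{eq:budget} holds throughout the run with probability at least $1-2^{-L}$. Together with Lemma~\ref{lem:anchor}, it implies~\eqref{eq:rise}.

Suppose that all $T$ iterations are run. By~\eqref{eq:budget} and Cauchy--Schwarz, $\sum_\tau\eta_\tau G_\tau\le T$. So at all times
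\[
W\le17d+4\sqrt d\,T+2T\le11\sqrt d\,T\le2^{2L}.
\]
By~\eqref{eq:budget} and item~3 of Lemma~\ref{lem:step}, at most $20C_2(C_1+1)c_1^2\,T\le T/2$ iterations have $\eta<1$. Each of the others increases $\ln t$ by at least $\beta/(2\sqrt W)$. At the end, therefore,
\[
\ln t\ \ge\ \frac{\beta T}{4\sqrt{11\sqrt d\,T}}\ \ge\ 3L .
\]
Then $W/t\le2^{-L}\le\epsilon$, and the algorithm returns.
\end{proof}

\section{Applications}\label{sec:apps}

In this section we take Theorem~\ref{thm:lp} as given.

\subsection{Bipartite Matching}

\begin{proof}[Proof of Theorem~\ref{thm:matching}]
The graph is bipartite, so the maximum weight of a $b$-matching equals the value of the dual LP
\[
\min\ \sum_v\mathrm{cap}_v\,\phi_v\qquad\text{subject to }\ \phi_u+\phi_v\ge\mathrm{wt}_{uv}\text{ for all edges }uv,\quad\bs{\phi}\ge0 .
\]
The same holds for every subgraph. Truncating each $\phi_v$ at $U$ preserves feasibility, so adding the bounds $\phi_v\le4U$ changes none of these values.

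Substitute $\phi_v=2U(1-x_v)$. The bounds become $\vx\in[-1,1]^V$, and edge $uv$ becomes the constraint
\[
\frac{2U}{4U-\mathrm{wt}_{uv}}\,(x_u+x_v)\le1 ,
\]
whose row has norm at most $1$. With $c_v=\mathrm{cap}_v/(U\sqrt V)$, this is a centered LP with $d=V$, $n=m+2V$ and $r=2$. Its matrices $\mH$ are symmetric diagonally dominant with $\OOt(V)$ nonzeros, so $\Tsolve=\OOt(V)$.

Apply Theorem~\ref{thm:lp} with $\epsilon=1/(4U^2\sqrt V)$, and let $S$ be the set of edges in the support of $\vy$. The vector $\vy$ certifies that keeping only the edge constraints in $S$ changes the optimum by at most $\epsilon$. In the original units, this is at most $1/2$. Both optima are integers, so $S$ contains a maximum weight $b$-matching of the whole graph. As $|S|=\OOt(V)$, we find it classically in time $V^{1+o(1)}\operatorname{polylog}U$.
\end{proof}

\subsection{Transport, Flows and Shortest Paths}

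\begin{proof}[Proof of Corollary~\ref{cor:graphs}]
Each reduction below adds $O(V)$ vertices and edges, and simulates a query with $O(1)$ queries.

\emph{Item 1.} Maximum matching is the case of unit weights and capacities. For transportation with supplies, demands and absolute costs at most $U$, use the weights $2VU^2+1-\mathrm{cost}_e$. A maximum weight $b$-matching then ships as much as possible and, subject to that, has minimum cost.

\emph{Item 2.} Give each pair of points the weight $2-\mathrm{cost}$, and use the two distributions as capacities. The optimal fractional $b$-matching is an optimal coupling. Round all weights and capacities down to multiples of $\epsilon/(4V+1)$. This loses at most $\epsilon$ of the optimum, and after scaling Theorem~\ref{thm:matching} applies. Finally, couple the leftover mass greedily in time $O(V)$, which only adds weight.

\emph{Item 3.} Let $\mathrm{dem}_v$ be the required inflow minus outflow at $v$, and let $\mathrm{cap}_v$ bound the smaller of the two. Split $v$ into a source $v^+$ with supply $\mathrm{cap}_v+\max\{-\mathrm{dem}_v,0\}$ and a sink $v^-$ with demand $\mathrm{cap}_v+\max\{\mathrm{dem}_v,0\}$. Each arc $(u,v)$ becomes an edge $u^+v^-$ of the same cost. Add an edge $v^+v^-$ of cost zero, which carries the unused capacity of $v$. Feasible flows then correspond to transportation plans of the same cost.

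\emph{Item 4.} With zero demands and unit capacities, the minimum cost is negative exactly when there is a negative cycle. Suppose there is none. Add an arc of length $2VU$ from the source to every other vertex. This creates no negative cycle, and the unreachable vertices are now those at distance more than $VU$. Send one unit from the source to every other vertex, with capacities $V$. The minimum cost is the sum of the distances, so every arc $(u,v)$ used by an optimal flow has length $\mathrm{dist}(v)-\mathrm{dist}(u)$. A traversal of the $\OOt(V)$ used arcs gives all distances.
\end{proof}

\subsection{General Linear Programs}

\begin{proof}[Proof of Corollary~\ref{cor:lp}]
Add a variable $z\in[-1,1]$, and replace constraint $i$ with $(\ip{\va_i}{\vx}+4z)/(b_i+4)\le1$. This says that $\ip{\va_i}{\vx}\le b_i+4(1-z)$. The new rows have norm at most $\sqrt{17}/3<2$.

Maximize $\ip{\vc}{\vx}+Mz$ with $M=12\sqrt d/\epsilon$, to additive error $\epsilon\le1$. After the objective is divided by $M+1$, this LP is centered. An optimum of the original LP is feasible with $z=1$, so the output satisfies
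\[
\ip{\vc}{\vx}+Mz\ge\opt+M-\epsilon .
\]
Hence $\ip{\vc}{\vx}\ge\opt-\epsilon$. Also $M(1-z)\le3\sqrt d$, which gives $4(1-z)\le\epsilon$.
\end{proof}

\section{Speedups via Quantum Sampling}\label{sec:quantum}

It remains to implement the sampler. The \emph{window} of a time $\sigma$ is $I_\sigma=[\sigma,\sigma+2^{\nu(\sigma)})$. The windows that contain $\tau$ are exactly those of its \emph{ancestors} $\tau,\tau^-,(\tau^-)^-,\dots,0$. Define
\[
\bar\pi_i^\sigma=8L^2\rho\,e^{3\nu(\sigma)/L}\mu_i^\sigma,\qquad
\pi_i^\sigma=\begin{cases}\min\{1,\bar\pi_i^\sigma\}&\text{if $i$ is rising at }\sigma,\\0&\text{otherwise.}\end{cases}
\]
Evaluating $\pi_i^\sigma$ takes one row-query, two stored sketches, and time $\OOt(r)$.

\paragraph{The sampler.} At time $\sigma$, for every $i\in[n]$ and every $\tau\in I_\sigma$ independently, we insert $i$ into $S_\tau$ with probability $\pi_i^\sigma$. The algorithm does not look at $S_\tau$ before iteration $\tau$.

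\begin{lemma}\label{lem:valid}
This is a sampler in the sense of Definition~\ref{def:sampler}.
\end{lemma}

\begin{proof}
The run before iteration $\tau$ does not depend on the coins that decide membership in $S_\tau$. Conditioned on that run and on the sketch stored at time $\tau$, the rows therefore enter $S_\tau$ independently, with probabilities $\pi_i=1-\prod_\sigma(1-\pi_i^\sigma)$. The product ranges over the ancestors $\sigma$ of $\tau$, so $\pi_i$ can be computed from the stored sketches.

If $i$ is not rising at $\sigma$, then $\bar\pi_i^\sigma\le\bar\pi_i^{\sigma^-}$, because $\nu(\sigma^-)\ge\nu(\sigma)+1$. Let $\sigma$ be the latest ancestor of $\tau$ at which $i$ is rising. It exists since every constraint is rising at time $0$. Then $\bar\pi_i^\tau\le\bar\pi_i^\sigma$, and so
\[
\pi_i\ge\pi_i^\sigma\ge\min\{1,\bar\pi_i^\tau\}\ge\min\{1,8L^2\rho\,\mu_i^\tau\}.\qedhere
\]
\end{proof}

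\begin{lemma}\label{lem:cost}
Over any part of the run on which~\eqref{eq:rise} holds, the sampler makes $\OOt(d)$ insertions and $\OOt(\sqrt{nd})$ row-queries, and takes time $\OOt(r\sqrt{nd})$, all in expectation.
\end{lemma}

\begin{proof}
Let $M_\sigma=\sum_i\pi_i^\sigma$. Since $\nu(\sigma)\le L$, inequality~\eqref{eq:rise} gives $\sum_\sigma M_\sigma=\OOt(T)$. The expected number of insertions is $\sum_\sigma2^{\nu(\sigma)}M_\sigma=\OOt(T^2)=\OOt(d)$.

Consider a time $\sigma$ with $\nu(\sigma)=k$. We first use Lemma~\ref{lem:grover} to sample the rows that are inserted at least once. Row $i$ has probability $1-(1-\pi_i^\sigma)^{2^k}\le2^k\pi_i^\sigma$, so this takes $\OOt(\sqrt{n(1+2^kM_\sigma)})$ queries. For each row found, we then draw its set of times classically, conditioned on that set being nonempty. With geometric jumps, this costs $\OOt(1)$ per insertion.

At most $T/2^k$ times have $\nu(\sigma)=k$. By Cauchy--Schwarz,
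\[
\sum_{\sigma:\,\nu(\sigma)=k}\sqrt{n(1+2^kM_\sigma)}\ \le\ \sqrt{n\cdot\frac T{2^k}\Big(\frac T{2^k}+2^k\sum_\sigma M_\sigma\Big)}\ =\ \OOt(\sqrt n\,T).
\]
There are $J+1$ values of $k$, and $T=\OOt(\sqrt d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
Run Algorithm~\ref{alg:main} with this sampler. Abort if the number of insertions, or the cost of the sampler, exceeds $20$ times its bound from Lemma~\ref{lem:cost}. By Theorem~\ref{thm:framework} and Markov's inequality, the algorithm returns a pair with duality gap at most $\epsilon$ with probability at least $2/3$.

The vectors $\vy$ and $\vu$ always have $\OOt(d)$ nonzero entries. In each iteration, the two sketches and the vector $\bs{\Delta}$ take $\OOt(1)$ linear solves. In line~\ref{line:lambda}, we estimate the operator norm within a factor $2$ by $O(L)$ steps of the power method from a random start, with one solve per step. We find the maximum over $i\in[n]$ with Lemma~\ref{lem:max}. Apart from the sampler, an iteration thus takes $\OOt(\sqrt n)$ row-queries and time $\OOt(r\sqrt n+\Tsolve)$. There are $\OOt(\sqrt d)$ iterations. Appendix~\ref{app:inexact} shows that approximate solves suffice.
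\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

We condition on the run up to and including the stored sketch. The constants hidden in $O(\cdot)$ in this appendix do not depend on $c_0$ or $c_1$.

\subsection{Normalized Coordinates}

Let $\vz_i=\mH^{-1/2}\va_i/s_i$ and $\bar\vz_i=\vz_i/\|\vz_i\|$. Then $\|\vz_i\|^2=\lambda_i\le1$ and $\sum_jw_j\vz_j\vz_j^\top=\mI$. For $\vv\in\rr^n$ and $\vh\in\rr^d$, define
\[
\vh(\vv)=\sum_iv_i\vz_i,\qquad\mX(\vv)=\sum_iv_i\vz_i\vz_i^\top,\qquad\mK(\vh)=\sum_jw_j\ip{\vz_j}{\vh}\vz_j\vz_j^\top .
\]
For every symmetric $\mM$, we have
\begin{equation}\label{eq:facts}
\sum_jw_j(\vz_j^\top\mM\vz_j)^2\le\|\mM\|_F^2,\qquad
\|\mK(\vh)\|_F\le\|\vh\|,\qquad
\mK(\vh)^2\preceq\sum_jw_j\ip{\vz_j}{\vh}^2\vz_j\vz_j^\top .
\end{equation}
The first inequality follows from $(\vz_j^\top\mM\vz_j)^2\le\vz_j^\top\mM^2\vz_j$. The second follows from the first, by applying Cauchy--Schwarz to $\ip{\mK(\vh)}{\mM}$. For the third, write $\mK(\vh)=\bs{U}^\top\bs{D}\bs{U}$, where $\bs{U}$ has rows $\sqrt{w_j}\vz_j^\top$ and $\bs{D}$ is diagonal, and use $\bs{U}\bs{U}^\top\preceq\mI$. This form also shows that $\|\mK(\vh)\|\le\max_j|\ip{\vz_j}{\vh}|$.

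Let $q_i=F_i'(\ell_i)$, and define
\[
\vg=\vh(\vq),\quad\mX=\mX(\vq),\quad\mY=\sum_iq_i\bar\vz_i\bar\vz_i^\top,\quad\kappa=\|\mY\|,\quad G^2=\|\vg\|^2+\|\mY\|_F^2 .
\]
By~\eqref{eq:fprime}, the rows with $\lambda_i<3/4$ have total rate $\sum q_i\le8L^2n(6/7)^p\le\beta$. Hence
\begin{equation}\label{eq:XY}
\tfrac34(\mY-\mY_0)\preceq\mX\preceq\mY\qquad\text{for some }\mY_0\succeq0\text{ with }\tr\mY_0\le\beta .
\end{equation}

In these coordinates the step is $\vh^\circ=\mH^{1/2}\bs{\Delta}=\vh(\vu)+\vh_0$, with $\vh_0=-\beta\vh(\vw)/\sqrt W$. We have $\delta_i=\eta\ip{\vz_i}{\vh^\circ}$. By Cauchy--Schwarz, $\|\vh(\vw)\|\le\sqrt W$, so $\|\vh_0\|\le\beta$. The proof below uses only $\|\vh_0\|\le2\beta$.

\subsection{The Noise}

\begin{lemma}\label{lem:noise}
Let $\vv_1,\dots,\vv_n$ be fixed vectors in a Euclidean space, with $\|\vv_i\|\le B$ and $\sum_iq_i\|\vv_i\|^2\le\Sigma$. With probability $1-O(2^{-10L})$,
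\[
\Big\|\sum_i(u_i-q_i)\vv_i\Big\|\le\beta\big(\sqrt{(1+\kappa)\Sigma}+B\big).
\]
With the same probability, $\|\mX(\vu)\|\le4\kappa+\beta$.
\end{lemma}

\begin{proof}
Write the second sketch as a standard Gaussian matrix $\bs{\Xi}\in\rr^{Q\times d}$, so that $\tilde\ell_i=\ell_i+\ln(\|\bs{\Xi}\bar\vz_i\|^2/Q)$. Let $\hat q_i(\bs{\Xi})$ be $f_i'(\tilde\ell_i)$ with this logarithm clipped to $[-\theta,\theta]$. Then $\mathbb{E}\,\hat q_i=q_i$. Very likely, no clipping occurs. By~\eqref{eq:fprime}, $\ln f_i'$ is $P$-Lipschitz. It follows that $\hat q_i\le2q_i$, and that $\hat q_i$ is an $(8Pq_i/\sqrt Q)$-Lipschitz function of $\|\bs{\Xi}\bar\vz_i\|$.

\emph{Error of the sketch.} For scalars $\gamma_i$, Cauchy--Schwarz gives
\begin{align*}
\Big|\sum_i\gamma_i\big(\hat q_i(\bs{\Xi})-\hat q_i(\bs{\Xi}')\big)\Big|
&\le\frac{8P}{\sqrt Q}\Big(\sum_iq_i\gamma_i^2\Big)^{1/2}\Big(\sum_iq_i\|(\bs{\Xi}-\bs{\Xi}')\bar\vz_i\|^2\Big)^{1/2}\\
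&\le\frac{8P}{\sqrt Q}\Big(\kappa\sum_iq_i\gamma_i^2\Big)^{1/2}\|\bs{\Xi}-\bs{\Xi}'\|_F .
\end{align*}
Let $Z=\|\sum_i(\hat q_i-q_i)\vv_i\|$. Applying the variance bound of (C3) to each coordinate gives $\mathbb{E}Z^2\le64P^2\kappa\Sigma/Q$. Taking $\gamma_i=\ip{\vv_i}{\bs{e}}$ for unit vectors $\bs{e}$ shows that $Z$ is $8P\sqrt{\kappa\Sigma/Q}$-Lipschitz. By (C3), very likely $Z=O(P\sqrt{L\kappa\Sigma/Q})\le\frac12\beta\sqrt{\kappa\Sigma}$.

\emph{Error of the sample.} Fix a matrix $\bs{\Xi}$ for which no clipping occurs. The stored sketch is accurate, so~\eqref{eq:fprime} gives $\hat q_i\le8L^2\mu_i^\tau$, and thus $\pi_i\ge\min\{1,\rho\hat q_i\}$. The variables $u_i$ are independent, with means $\hat q_i$. Each is either constant, or lies in $[0,1/\rho]$ and has variance at most $2q_i/\rho$. By (C1), very likely
\[
\Big\|\sum_i(u_i-\hat q_i)\vv_i\Big\|=O\big(\sqrt{L\Sigma/\rho}+LB/\rho\big)\le\tfrac12\beta(\sqrt\Sigma+B).
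\]
Adding the two errors proves the first claim. The second follows from (C2) applied to the non-constant terms, because $\mX(\hat\vq)\preceq2\mY$.
\end{proof}

We apply Lemma~\ref{lem:noise} to $n+O(1)$ families of vectors. They depend only on the state and on $\vq$. From now on we assume that all these bounds hold, which has probability at least $1-2^{-5L}$.

\subsection{The Step Size and the Total Weight}

Let $\bs{e}$ be a top unit eigenvector of $\mX$, and take $v_i=\ip{\bs{e}}{\vz_i}^2$, with $B=1$ and $\Sigma=\kappa$. Lemma~\ref{lem:noise} gives $\|\mX(\vu)\|\ge\|\mX\|-2\beta(1+\kappa)$. By~\eqref{eq:XY}, $\|\mX\|\ge\frac34\kappa-\beta$. Hence $\kappa\le2\|\mX(\vu)\|+O(\beta)$. Since $\eta\|\mX(\vu)\|\le\alpha$, we obtain
\begin{equation}\label{eq:etakappa}
\eta\kappa=O(\alpha).
\end{equation}

\paragraph{Item 3.} For each $k\in[n]$, take $v_i=\ip{\vz_k}{\vz_i}$, again with $B=1$ and $\Sigma=\kappa$. This gives $|\ip{\vz_k}{\vh^\circ}|\le\|\vg\|+2\beta(1+\kappa)+2\beta$. Together with $\|\mX(\vu)\|\le4\kappa+\beta$ and $\kappa\le G$, it shows that $\Lambda=O(G+\beta)$.

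If $\eta<1$, then $\Lambda>\alpha=\beta/c_1$, so $\Lambda=O(G)$ when $c_1$ is small. Therefore
\[
\eta G^2=\alpha G^2/\Lambda=\Omega(\alpha\Lambda)=\Omega(\alpha^2).
\]

\paragraph{Item 2.} The new weights are
\[
w_i'=\big(w_i(1-\delta_i)+\eta u_i\big)(1+\delta_i)\le w_i+2\eta u_i .
\]
Take $v_i=1$, with $B=1$ and $\Sigma=\tr\mY\ge\kappa$. Lemma~\ref{lem:noise} gives $\sum_iu_i\le2\tr\mY+1\le2\sqrt d\,G+1$, and item~2 follows.

\subsection{The Change in Potential}

We have $|\delta_i|\le\alpha\le0.01$, so $\frac{1-\delta_i}{1+\delta_i}\ge1-2\delta_i$ and $\frac1{1+\delta_i}\ge0.99$. The new matrix $\mH'$ therefore satisfies
\[
\mH^{-1/2}\mH'\mH^{-1/2}=\sum_i\frac{w_i(1-\delta_i)+\eta u_i}{1+\delta_i}\,\vz_i\vz_i^\top\succeq\mI+\mE,
\qquad\mE=\eta\big(0.99\,\mX(\vu)-2\mK(\vh^\circ)\big).
\]
The choice of $\eta$ ensures that $\|\mE\|\le3\alpha$, so $(\mI+\mE)^{-1}\preceq\mI-\mE+2\mE^2$. The slack of row $i$ is multiplied by $1+\delta_i$. Hence
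\[
\ell_i'\le\ell_i+m_i+2e_i,\qquad\text{where}\quad m_i=-2\delta_i-\bar\vz_i^\top\mE\bar\vz_i,\quad e_i=\delta_i^2+\bar\vz_i^\top\mE^2\bar\vz_i .
\]
Here $m_i^2\le5e_i$ and $e_i\le10\alpha^2$. So $|m_i+2e_i|\le1/(2P)$ and $(m_i+2e_i)^2\le11e_i$. The function $F_i$ is increasing, and $|F_i''|\le PF_i'$. Taylor's theorem then gives
\begin{equation}\label{eq:taylor}
\Phi'-\Phi\ \le\ \sum_iq_im_i+13P\sum_iq_ie_i .
\end{equation}

\paragraph{The first-order term.} By~\eqref{eq:facts}, there is a vector $\bs{k}$ with $\|\bs{k}\|\le\|\mY\|_F$ such that $\ip{\mY}{\mK(\vh)}=\ip{\bs{k}}{\vh}$ for all $\vh$. Then
\[
-\frac1\eta\sum_iq_im_i=2\ip{\vg-\bs{k}}{\vh(\vu)+\vh_0}+0.99\ip{\mY}{\mX(\vu)} .
\]
First replace $\vu$ by $\vq$ and drop $\vh_0$. By~\eqref{eq:XY}, the right side becomes at least
\[
2\|\vg\|^2-2\|\vg\|\,\|\mY\|_F+0.74\|\mY\|_F^2-\beta\|\mY\|_F\ \ge\ 0.07\,G^2-\beta G,
\]
where we used $2ab\le\frac32a^2+\frac23b^2$. This inequality is the reason why adding weight is self-correcting.

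Restoring $\vh_0$ changes the expression by $O(\beta G)$. Restoring $\vu$ changes it by $\sum_i(u_i-q_i)v_i$, with
\[
v_i=2\ip{\vg-\bs{k}}{\vz_i}+0.99\,\vz_i^\top\mY\vz_i .
\]
We have $|v_i|=O(G)$. Also $\sum_iq_iv_i^2=O(\kappa G^2)$, because $\mX\preceq\kappa\mI$ and $\sum_iq_i(\vz_i^\top\mY\vz_i)^2\le\tr(\mX\mY^2)$. By Lemma~\ref{lem:noise}, this change is $O(\beta G(1+G))$. Altogether,
\begin{equation}\label{eq:first}
\sum_iq_im_i\le-\eta\big(0.07\,G^2-O(\beta G+\beta G^2)\big).
\end{equation}

\paragraph{The second-order term.} By the definitions and $\mX\preceq\mY$,
\[
\sum_iq_ie_i\le\eta^2\Big(\|\mY^{1/2}\vh^\circ\|^2+2\|\mY^{1/2}\mX(\vu)\|_F^2+8\|\mY^{1/2}\mK(\vh^\circ)\|_F^2\Big).
\]
With $\vq$ in place of $\vu$, each of the three norms is at most $\sqrt\kappa\,(G+2\beta)$. To bound the effect of the noise, apply Lemma~\ref{lem:noise} to the three families
\[
\mY^{1/2}\vz_i,\qquad\mY^{1/2}\vz_i\vz_i^\top,\qquad\mY^{1/2}\mK(\vz_i),
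\]
using the Frobenius norm for the last two. Each family admits $B=\sqrt\kappa$ and $\Sigma=G^2$. For the first two, the bound on $\Sigma$ is $\ip{\mX}{\mY}\le G^2$. For the third, the last and then the first inequality of~\eqref{eq:facts} give
\[
\sum_iq_i\ip{\mY}{\mK(\vz_i)^2}\le\sum_jw_j(\vz_j^\top\mX\vz_j)(\vz_j^\top\mY\vz_j)\le\|\mX\|_F\|\mY\|_F\le G^2 .
\]
So the noise adds at most $\beta(\sqrt{1+\kappa}\,G+\sqrt\kappa)$ to each norm. Using~\eqref{eq:etakappa},
\begin{equation}\label{eq:second}
\sum_iq_ie_i=O\big(\eta^2\kappa(G^2+\beta^2)+\eta^2\beta^2G^2\big)=O\big(\alpha\eta(G^2+\beta^2)\big).
\end{equation}

\paragraph{Item 1.} Substitute~\eqref{eq:first} and~\eqref{eq:second} into~\eqref{eq:taylor}, and recall that $P\alpha=c_0$ and $\beta\le c_0$. This gives
\[
\Phi'-\Phi\le-\eta\big(0.07-O(c_0)\big)G^2+O(\eta\beta G+\beta^2).
\]
For small $c_0$, the coefficient of $-\eta G^2$ is at least $0.06$. Finally, $O(\beta G)\le0.01\,G^2+O(\beta^2)$. This proves item~1 and completes the proof of Lemma~\ref{lem:step}.\qed

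\section{Approximate Linear System Solvers}\label{app:inexact}

We first bound $\mH$. Consider a state with all $\lambda_i\le1$ and any feasible $\vx'$. Put $\gamma_i=\ip{\va_i}{\vx-\vx'}/s_i\ge-1$. Since $|\gamma_i|\le\|\vx-\vx'\|_{\mH}$ and $\|\vx-\vx'\|_{\mH}^2=\sum_iw_i\gamma_i^2$, we get
\[
\|\vx-\vx'\|_{\mH}\le\sum_iw_i|\gamma_i|\le\sum_iw_i\gamma_i+2W=t\ip{\vc}{\vx-\vx'}+2W\le2t\sqrt d+2W .
\]
The ball of radius $1/2$ is feasible, and $t<W/\epsilon\le2^{3L}$ until the algorithm returns. Hence $\|\mH\|\le2^{O(L)}$. Also $\sum_iu_i\le2^{O(L)}$, because $q_i\le2^{O(L)}$ whenever $\lambda_i\le1$.

We solve every system to relative error $\epsilon'=2^{-CL}$, for a large constant $C$. This costs a polylogarithmic factor and has the following effects.

\emph{Sketches.} Very likely, each $\bs{\zeta}_j$ has $\mH$-norm $2^{O(L)}$. Each estimate $\hat\ell_i^\tau$ or $\tilde\ell_i$ then changes by at most $\epsilon'2^{O(L)}$. Our choice of $Q$ makes even accuracy $\theta/2$ very likely, so stored sketches remain accurate. Each $u_i$ changes by a factor $1\pm\epsilon'2^{O(L)}$. This adds at most $\epsilon'2^{O(L)}B\le\beta B/2$ to the first bound of Lemma~\ref{lem:noise}, and at most $\beta/2$ to the second. The proof of that lemma leaves room for both.

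\emph{Steps.} The computed $\bs{\Delta}$ differs from the exact one by at most $\epsilon'2^{O(L)}\le\beta$ in the $\mH$-norm. We count this error as part of $\vh_0$, which Appendix~\ref{app:step} allows. The power method in line~\ref{line:lambda} needs only a factor $2$, and errors of this size do not affect it.

\emph{Dual feasibility.} After an iteration, the residual $t\vc-\mA^\top\vy$ equals $\eta\mH$ times the error in $\bs{\Delta}$. Its $\ell_1$-norm is therefore at most $\epsilon'2^{O(L)}\le2^{-L}$. We cancel it exactly, by adding the absolute value of its $j$-th entry to the dual variable of $\bs{e}_j$ or $-\bs{e}_j$, according to its sign. This can only increase $\mH$, so it does not increase any $\lambda_i$ or $\Phi$. It adds at most $2$ to $W$ over the whole run, which the bound $W\le11\sqrt d\,T$ absorbs.

\end{document}
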